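# HOW MUCH SIMULATION DOES THE NESTED PARTITIONS METHOD NEED IN EACH ITERATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nested partitions method ranks regions by their best noisy sample points and reports the solution it has visited most often. We ask how many points $N$ per batch, and how many replications $r$ per point, make this report converge to the optimum for every objective whose best solution leads by at least $\Delta$. We assume independent normal noise with common variance $s^2$ and a balanced partition of $n$ solutions with fixed branching factor. We treat the pure method and its Rinott version, the latter with a fixed first-stage size, a fixed selection probability, and an indifference zone that is not too small relative to the noise. For large $n$ and every $N$, the threshold lies where $r\ln(2+N/\ln^2 n)$ is of order $(s\ln n/\Delta)^2$. We find the exact constant when $N$ is subpolynomial or superpolynomial in $n$. For fixed $s$ and $\Delta$, one replication per point requires $\ln N\sim(14-8\sqrt3)(s\ln n/\Delta)^2$. One point per batch requires only $r\sim 3(s/\Delta)^2d\ln n$, where $d$ is the depth of the partition. Rinott's procedure changes neither of these two thresholds.

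## 1 INTRODUCTION

The *nested partitions* (NP) method of Shi and Ólafsson (2000a) searches a large finite set by moving up and down a tree of subsets. In its version for simulation, a subset is judged by the best simulated performance in a batch of $N$ randomly chosen points. As in Andradóttir (1995), the solution reported is the one visited most often. Ólafsson (1999) averages several batches and chooses their number by the two-stage procedure of Rinott (1978). That paper notes a tradeoff between the size and the number of the batches, but its convergence theorem places no condition on $N$. We ask how large a batch has to be, and whether the effort would be better spent on replications.

The closest earlier results are sufficient conditions on quantities derived from the algorithm. Shi and Ólafsson (2000b) prove convergence under an inequality between transition probabilities. Ólafsson (1999) assumes that the batch minima are normal and argues that every move is correct with probability at least $P^*\ge 1/2$. This approach is continued in Ólafsson and Gopinath (2000) and Ólafsson (2004). However, Rinott's guarantee concerns the *expected batch minima*, and a gap in the objective need not separate these in the right order. Wu (2021) corrects bounds on the number of iterations of the deterministic method. Andradóttir (1999) and Pichitlamken and Nelson (2003) obtain convergence by reporting the best cumulative sample mean instead of the most visited solution. We know of no earlier work that derives, from the noise and the objective, the effort that the visit-count rule requires.

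We do this for independent normal noise of constant variance on a balanced partition, under the parameter restrictions of Assumption 2 below. We determine the order of the threshold for every $N$, and its exact constant except when $\ln N$ is of order $\ln n$. With a fixed gap and a fixed number of replications, no batch size polynomial in $n$ suffices for all objectives. Single-point batches with $O(\ln^2 n)$ replications do suffice.

Our model makes the simulation output normal, and its batch minima are in general not normal. We therefore do not formally contradict Theorem 2 of Ólafsson (1999). We show that its conclusion does not extend to normal simulation output.

Section 2 specifies the algorithm and proves three estimates for its promising index. Section 3 derives the thresholds, and Section 4 records what remains open.

## 2 THE ALGORITHM AND ITS CRITICAL GAP

We wish to minimize $f:\Theta\to\mathbf R$, which has a unique minimizer $\theta^*$. The *gap* of $f$ is $\min_{\theta\ne\theta^*}f(\theta)-f(\theta^*)$.

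### 2.1 The NP Markov Chain

Let $|\Theta|=n=M^d$ with $M\ge2$, and put $\ell=\ln n$. Every region with more than one point is split into $M$ subregions of equal size. A region of *height* $j$ has $M^j$ points. We write $R^c=\Theta\setminus R$, and $\Phi$ is the standard normal distribution function.

**Assumption 1** *A sample performance at $\theta$ is the mean of $r$ independent normal replications with mean $f(\theta)$ and variance $s^2$. Its standard deviation is thus $v=s/\sqrt r$. Points are sampled uniformly with replacement, and all draws are independent, including repeated draws of the same point.*

A *batch* from a set $R$ consists of $N$ sample points. Its value $X_R$ is the smallest of their sample performances. An iteration that starts in the region $\sigma$ has three steps.

Step 1. List the sets to be compared. These are the subregions of $\sigma$, or $\sigma$ itself if it is a singleton, together with the surrounding region $\sigma^c$ if it is nonempty.

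Step 2. For each listed set $R$, take $n_0\ge 2$ batches and compute the sample variance $S^2$ of their values. Continue to a total of
$$K=\max\{n_0+1,\lceil h^2S^2/\epsilon^2\rceil\}$$
batches, and let the promising index $I_R$ be the mean of their values. Here $\epsilon$ is the indifference zone and $h$ is Rinott's constant for the selection probability $P^*$.

Step 3. The set with the smallest index wins. If $\sigma^c$ wins, backtrack to the superregion of $\sigma$. Otherwise move to the winner.

This is Algorithm NP/Rinott, and for it we put $m=n_0+1$ and $\tau=\epsilon/h$. The *pure* algorithm uses a single batch, and for it we put $K=m=1$ and $\tau=\infty$. All results below cover both algorithms.

**Definition 1** *The algorithm* solves *$f$ if, with probability one, $\{\theta^*\}$ is the most visited singleton from some iteration on. The* critical gap *$\Delta_*$ is the supremum of the gaps of the objectives that it does not solve. We put $g_*=\Delta_*/v$.*

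**Assumption 2** *The parameters $M$, $n_0$, $P^*$ and a constant $c_0>0$ are fixed. The parameters $N$, $v$ and $\epsilon$ may vary with $d$, subject in the Rinott case to $\epsilon\ge c_0v/\sqrt{\ln(eN)}$.*

This permits any fixed indifference zone when $s$ is fixed. All limits are taken as $d\to\infty$. Error terms are uniform in the objective and in the regions concerned, and $x\asymp y$ means that $x/y$ is bounded above and below by positive constants. In the proofs we shift and rescale so that $f(\theta^*)=0$ and $v=1$. Then $1/\tau=O(\sqrt{\ln(eN)})$.

### 2.2 Two-Stage Sampling

The number of batches depends on the data. The following lemma is all that we need to know about this dependence.

**Lemma 1** *Let $X$ be a batch value and $I$ the index of the same set. For real $t$ and $x$ and any bounded interval $D$,*

(a) $P[tI\ge tx]\le\big(E\,e^{t(X-x)}\big)^m$,

(b) $P[I\in D]\ge P[X\in D]^m\,(1+|D|/\tau)^{1-m}$,

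(c) $P[I>x]\le\big(m+1+\tau^{-2}\operatorname{Var}\min\{X,x\}\big)\,P[X>x]$.

**Proof:** All three statements are immediate for the pure algorithm. Otherwise, let $X_1,X_2,\dots$ be the batch values and $\bar X_i$ their running means.

(a) The sequence $(e^{tm\bar X_i})_{i\ge m}$ is a reverse submartingale, and $K\ge m$. Apply Doob's maximal inequality.

(b) Cut $D$ into at most $1+|D|/\tau$ intervals of length at most $\tau$. If $X_1,\dots,X_m$ lie in the same piece, then $S^2\le\tau^2$, so $K=m$ and $I\in D$. Sum over the pieces and use Jensen's inequality.

(c) Let $K'$ be the number of batches computed from the values $\min\{X_i,x\}$. If none of $X_1,\dots,X_{K'}$ exceeds $x$, then $K=K'$ and $I\le x$. The event $\{K'\ge i\}$ is certain for $i\le m$ and independent of $X_i$ for $i>m$. Hence $P[I>x]\le E[K']P[X>x]$. The definition of $K'$ gives the stated bound on $E[K']$. □

## 3 CONVERGENCE ANALYSIS

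By Lemma 1(b), every move along an edge of the partition tree has positive probability. The chain is therefore irreducible, and its visit frequencies converge almost surely to its stationary distribution $\pi$.

Let $p(\sigma)$ be the probability of entering $\sigma$ from its superregion, and $q(\sigma)$ the probability of backtracking from $\sigma$. For a point $\eta\ne\theta^*$, let $A_j$ and $B_j$ be the regions of height $j$ that contain $\theta^*$ and $\eta$, respectively. Let $H$ be the least height at which they coincide. As in Ólafsson (1999), detailed balance on the tree gives
$$\Lambda(\eta):=\ln\frac{\pi(\{\theta^*\})}{\pi(\{\eta\})}=\sum_{j=0}^{H-1}\ln\frac{p(A_j)\,q(B_j)}{q(A_j)\,p(B_j)}.\tag{1}$$
If $\Lambda(\eta)>0$ for every $\eta$, then $f$ is solved. If $\Lambda(\eta)<0$ for some $\eta$, then almost surely the optimum is reported only finitely often.

### 3.1 Few Sample Points

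When $N$ is small, the chain can leave the neighborhood of the optimum either because the noise is large or because a batch misses $\theta^*$. We measure the cheaper of these two events at each height. Put $\lambda_0=\lambda_1=\infty$ and $\lambda_j=-\ln(1-M^{1-j})$ for $j\ge2$. For $g>0$ define
$$a=\frac N{N+1}\cdot\frac{g^2}2,\qquad J_j=\min\Big\{a,\frac{N\lambda_j}m\Big\},\qquad \Gamma(g)=\sum_{j=0}^{d-1}J_j.\tag{2}$$

**Lemma 2** *Let $d\ge2$, and let $\nu$ be the number of $j<d$ with $J_j=a$. Then $\nu\ge2$,*
$$\nu a\le\Gamma(g)\le(\nu+2)a,\qquad \nu=\min\{d,\log_M(2+N/g^2)\}+O(1),$$
*and $\Gamma(g)/g$ is nondecreasing in $g$.*

**Proof:** For $j\ge2$ we have $M^{1-j}\le\lambda_j\le2M^{1-j}$ and $\lambda_{j+1}\le\lambda_j/2$. These give the displayed estimates. As a function of $a$, $\Gamma$ is continuous and piecewise linear with slope $\nu\ge\Gamma/(2a)$. Thus $\Gamma/\sqrt a$ is nondecreasing. □

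The next two lemmas are matching bounds on (1). They apply when
$$\ln N=O(\ell),\qquad g^2/\ell\to\infty,\qquad g=O(\ell).\tag{3}$$

**Lemma 3** *Under (3), every objective with gap at least $g$ and every $\eta\ne\theta^*$ satisfy*
$$\Lambda(\eta)\ge\frac{mH}d\Big[(1-o(1))\Gamma(g)-\tfrac32d\ell-o(d\ell)\Big].$$

**Proof:** Let $Z_*$ be the minimum of $N$ standard normal variables. Then $Ee^{-tZ_*}\le Ne^{t^2/2}$ and $EZ_*^2=O(\ell)$. If $\theta^*\notin R$, then $X_R\ge g+Z_*$, and Lemma 1(a) gives
$$P[I_R\le x]\le N^me^{-m(g-x)^2/2},\qquad x\le g.\tag{4}$$
In particular, $I_R>0$ with probability $1-o(1)$.

If $\theta^*\in R$, then $P[X_R\le0]\ge1/(2|R|)$ and $P[X_R<-d^2]\le Ne^{-d^4/2}$. Lemma 1(b) with $D=[-d^2,0]$ gives $P[I_R\le0]\ge|R|^{-m}d^{-O(1)}$. Indices of different sets are independent, so for $j<H$,
$$p(A_j)\ge M^{-jm}d^{-O(1)},\qquad q(B_j)\ge n^{-m}d^{-O(1)}.\tag{5}$$

Next we show that
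$$q(A_j)\le d^{O(1)}e^{-(1-o(1))mJ_j}.\tag{6}$$
Write $I'$ for the index of $A_j^c$.

For $j\le1$, backtracking requires $I'\le I_{A_0}$. A batch value from $A_0$ is at most the mean of its $N$ noise variables. Lemma 1(a) therefore gives $P[I_{A_0}\ge x]\le e^{-mNx^2/2}$ for $x\ge0$. The event $\{I'\le I_{A_0}\}$ is covered by $\{I'\le0\}$, $\{I_{A_0}\ge g-1\}$, and the events $\{I'\le x+1,\ I_{A_0}\ge x\}$ for integers $0\le x\le g-1$. Since
$$Nx^2+(g-1-x)^2\ge\frac N{N+1}(g-1)^2,$$
(4) bounds the probability of each of these events by $N^m\exp\{-\frac{mN}{2(N+1)}(g-1)^2\}$. There are at most $g+2$ of them, and $\ln N=o(g^2)$. This proves (6) for $j\le 1$.

For $j\ge2$, put $R=A_{j-1}$ and $x=\sqrt g$. Then $q(A_j)\le P[I'\le x]+P[I_R>x]$. By (4), the first term is at most $e^{-(1-o(1))ma}$. Also,
$$P[X_R>x]\le(1-M^{1-j}\Phi(x))^N=e^{-(1-o(1))N\lambda_j},$$
and $E\min\{X_R,x\}^2\le x^2+EZ_*^2=O(\ell)$. Lemma 1(c) now completes the proof of (6).

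Substituting (5), (6) and $p(B_j)\le1$ in (1) yields
$$\Lambda(\eta)\ge m\sum_{j<H}\big[(1-o(1))J_j-\ell-j\ln M-O(\ln d)\big].$$
The error terms can be chosen independently of $j$, and then the summands are nonincreasing. The sum is thus at least $H/d$ times the sum over $j<d$. Finally, $\sum_{j<d}j\ln M\le d\ell/2$. □

**Lemma 4** *Assume (3) and $\ln N=o(\ell)$. There are an objective with gap $g$ and a point $\eta$ such that*
$$\Lambda(\eta)\le m\Big[(1+o(1))\Gamma(g)-\tfrac32d\ell+o(d\ell)\Big].$$

**Proof:** Choose $\eta$ with $H=d$, and put $y_i=gd^i$. Let $f(\theta^*)=0$ and $f(\eta)=y_0$. For $1\le j<d$, let
$$f=y_j\ \text{ on }B_j\setminus B_{j-1},\qquad f=y_{2d-j}\ \text{ on }A_j\setminus A_{j-1}.$$
Let $f=y_d$ at all other points. The objective improves toward $\eta$, and it worsens toward $\theta^*$ until $\theta^*$ itself is reached.

We use two consequences of Lemma 1(a). First, if $f\le y_i$ on $R$, then
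$$P[I_R>2y_i]\le e^{-mg^2/2}\le n^{-m}.\tag{7}$$
Second, suppose that $f\ge y_{i+1}$ on $R\setminus\{\theta^*\}$. For $t=\ell/y_{i+1}$, both $t$ and $ty_i$ are $O(1)$, and
$$Ee^{-tX_R}\le Ne^{t^2/2}\big(n^{-1}+\mathbf 1\{\theta^*\in R\}/|R|\big).$$
Hence, for a constant $C$,
$$P[I_R\le2y_i]\le\begin{cases}(CN/|R|)^m,&\theta^*\in R,\\ (CN/n)^m,&\theta^*\notin R.\end{cases}\tag{8}$$

We have $f\le y_j$ on $B_j$ and $f\ge y_{j+1}$ on $B_j^c\setminus\{\theta^*\}$. In the states $B_j$ and $B_{j+1}$, the compared set that contains $\theta^*$ has at least $n/M$ points. Also, $f\ge y_{2d-j}$ on $A_j\setminus\{\theta^*\}$, while $A_j$ has a sibling on which $f\le y_{2d-j-1}$. Therefore (7) and (8) give, with a larger $C$,
$$p(B_j)=1-o(1),\qquad q(B_j)\le(CN/n)^m,\qquad p(A_j)\le(CN/M^j)^m.\tag{9}$$

It remains to bound $q(A_j)$ from below. Let $G$ be the union of the intervals $[y-d^2,y+d^2]$ over the $O(d)$ values $y$ of $f$. A batch value falls outside $G$ with probability at most $2Ne^{-d^4/2}$. If $D$ is a half-line with $P[X\in D]\ge e^{-O(d^2)}$, apply Lemma 1(b) to the most likely intersection of $D$ with one of these intervals. This gives
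$$P[I\in D]\ge d^{-O(1)}P[X\in D]^m.\tag{10}$$

In the state $A_j$, let $R$ be the compared set that contains $\theta^*$, and let $R'=A_j^c$. By (8), all the other compared sets have index above $2y_d$ with probability $1-o(1)$. There are two cases.

*Case 1: $J_j=a$.* Put $x=g/(N+1)$ if $N\le d$, and $x=-\sqrt{2\ln(2N)}$ otherwise. Since $\eta\in R'$ and $f\ge0$,
$$P[X_{R'}\le x]\ge n^{-1}\Phi(x-g),\qquad P[X_R>x]\ge\Phi(-x)^N.$$
We use $\Phi(-u)\ge e^{-u^2/2-u-2}$ for $u\ge0$. If $N\le d$, the product of the two lower bounds is at least $e^{-a-O(\ell)}$. If $N>d$, the second bound is at least $1/2$ and the first is $e^{-(1+o(1))a}$. Since $\ell=o(a)$ and $a=O(d^2)$, (10) gives $q(A_j)\ge e^{-(1+o(1))ma}$ for either choice of $x$.

*Case 2: $J_j=N\lambda_j/m<a$.* Here $j\ge2$ and $R=A_{j-1}$. Since $B_{d-1}\subseteq R'$, we have $P[X_{R'}\le y_{d-1}]\ge1/(2M)$. By (10), $P[I_{R'}\le y_{d-1}]\ge d^{-O(1)}$.

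With probability at least $d^{-O(1)}$, the first $m-1$ batch values from $R$ lie in a common subinterval of $G$ of length at most $\tau$. This forces $K=m$. Independently, with probability at least $\frac12e^{-N\lambda_j}$, the $m$-th batch misses $\theta^*$ and has value at least $y_{d+1}-d^2$. On these events,
$$I_R\ge y_{d+1}/m-d^2>y_{d-1}.$$
Hence $q(A_j)\ge d^{-O(1)}e^{-mJ_j}$.

Substitute these bounds and (9) in (1), and use $\ln N+\ln d=o(\ell)$. □

**Theorem 1** *Let Assumptions 1–2 hold and let $\ln N=o(\ell)$. Then $g_*\sim g_0$, where $g_0$ is the unique solution of $\Gamma(g_0)=\frac32d\ell$. In particular,*
$$g_*^2\sim\frac{3(N+1)}{2N}\,d\ell\quad\text{if }N=o(\ell^2),\qquad\qquad g_*^2\sim\frac{3\ell^2}{\ln N}\quad\text{if also }\frac{\ln N}{\ln\ell}\to\infty\text{ instead}.$$

**Proof:** The function $\Gamma$ increases continuously from $0$ to $\infty$, so $g_0$ exists and is unique. At $g_0$, Lemma 2 gives $\nu g_0^2\asymp\ell^2$. Since $\nu\le d$, we have $g_0\ge1$ for large $d$, and hence $2\le\nu=O(\ln(2+N))=o(d)$. Thus every fixed positive multiple of $g_0$ satisfies (3).

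Fix $\delta\in(0,1)$. By Lemma 2,
$$\Gamma((1+\delta)g_0)\ge(1+\delta)\tfrac32d\ell,\qquad \Gamma((1-\delta)g_0)\le(1-\delta)\tfrac32d\ell.$$
Lemmas 3 and 4 now give $(1-\delta)g_0\le g_*\le(1+\delta)g_0$ for large $d$.

If $N=o(\ell^2)$, then $\Gamma(g_0)=2a+O(N)$, which gives the first formula. If $\ln N/\ln\ell\to\infty$, then $\nu\sim\log_MN$ and $\Gamma(g_0)\sim\nu g_0^2/2$, which gives the second. □

The constant $3/2$ has two sources. A competitor can gain a factor of about $n^m$ at each of the $d$ heights, because the surrounding region seldom reveals the optimum. The optimum can lose a further factor of about $M^{jm}$ at height $j$, because it is hidden in its own region.

### 3.2 Many Sample Points

For large $N$, batch minima are governed by the tail of the noise. We show that the algorithm then behaves as if it were choosing among regions with exponential weights. The link between extreme values and such choice probabilities is classical (Yellott 1977). Here we need it for rare events and with a random number of batches.

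Define $b$ by $N\Phi(-b)=1$, so that $b^2\sim2\ln N$ as $N\to\infty$. Let $T\to\infty$ with $T=o(b^2)$, and put
$$w(\theta)=e^{-\min\{bf(\theta),\,3T\}},\qquad W(R)=\sum_{\theta\in R}w(\theta),\qquad\alpha(R)=\ln\frac{W(R)}{|R|}.$$
Note that $-3T\le\alpha(R)\le0$.

**Lemma 5** *Let $\alpha^*$ be the largest value of $\alpha$ among the sets compared in some state, and suppose that $\alpha^*\ge-2T$. Then every compared set $R$ satisfies*
$$\ln P[R\text{ wins}]\le m(\alpha(R)-\alpha^*)+o(T),$$
*with equality if $\alpha(R)\ge-2T$.*

**Proof:** Put $\psi(z)=N\Phi(-b-z/b)$, so that $\psi(0)=1$. The normal hazard rate at $x>0$ lies between $x$ and $x+1/x$. It follows that $\ln\psi(z)=-z+o(T)$ for $|z|\le6T$, and that $e^z\psi(z)$ is nonincreasing for $z\ge0$.

Fix $R$ and write $\alpha=\alpha(R)$. Put $Y=-b(X_R+b)$ and $V_R=-b(I_R+b)$, so that the largest $V_R$ wins. With $u(y)=|R|^{-1}\sum_{\theta\in R}\psi(y+bf(\theta))$, we have
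$$1-e^{-u(y)}\le P[Y>y]\le u(y).$$
The properties of $\psi$ give
$$u(y)\le e^{\alpha-y+o(T)}\qquad(y\ge-3T).\tag{11}$$
If $\alpha\ge-2T$, the points with $bf\le3T$ supply at least half of $W(R)$. In that case
$$u(y)\ge e^{\alpha-y-o(T)}\qquad(|y|\le3T).\tag{12}$$

We derive three estimates for $V_R$. First, for $t=1-1/T$, integration of (11) gives $Ee^{t(Y-\alpha)}\le e^{o(T)}$. By Lemma 1(a),
$$P[V_R\ge y]\le e^{m(\alpha-y)+o(T)}\qquad(|y|\le3T).\tag{13}$$

For the other two estimates, assume $\alpha\ge-2T$. Fix $\delta\in(0,1)$. By (12), $P[Y<\alpha-\delta T]\le\exp(-e^{\delta T/2})$ for large $d$. By (11), the variance of $\max\{Y,\alpha-\delta T\}$ is $O(T^2)$. Since $1/(b\tau)=O(1)$, Lemma 1(c) gives
$$P[V_R<\alpha-\delta T]\le O(T^2)\exp(-e^{\delta T/2}).\tag{14}$$

Finally, for $\alpha\le y\le T$,
$$P[y<Y\le y+T]\ge1-e^{-u(y)}-u(y+T)\ge e^{\alpha-y-o(T)}.$$
Lemma 1(b), applied to an interval of length $T/b$, gives
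$$P[V_R>y]\ge e^{m(\alpha-y)-o(T)}.\tag{15}$$

If $R$ wins, then either $V_R\ge\alpha^*-\delta T$, or a set attaining $\alpha^*$ has its value of $V$ below this level. Thus (13) and (14) give the upper bound up to $m\delta T$. Conversely, $R$ wins if it is the only set with $V$ above $\alpha^*+\delta T$. By (13), each other set stays below that level with probability $1-o(1)$. Thus (15) gives the lower bound up to $m\delta T$. Let $\delta\to0$. □

We now apply Lemma 5 to (1). Write $\alpha^*(\sigma)$ for the value of $\alpha^*$ in the state $\sigma$, and put
$$Q_j=\frac{W(A_j)}{W(A_j^c)}\cdot\frac{W(B_j^c)}{W(B_j)}.$$
The sizes of the sets cancel, since $|A_j|=|B_j|$. The values of $\alpha^*$ telescope along the two paths and leave only $\alpha^*(A_0)-\alpha^*(B_0)$, which lies in $[0,3T]$ because $\alpha^*(A_0)=0$.

Suppose first that $T=\ell$. Every set containing $\theta^*$ then has $\alpha\ge-T$, so Lemma 5 applies in every state. It holds with equality for the numerators of (1). Hence, for every objective,
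$$\Lambda(\eta)\ge m\sum_{j<H}\ln Q_j-o(H\ell).\tag{16}$$
Suppose instead that $bf\le2T$ everywhere and $H=d$. Then Lemma 5 holds with equality throughout, and
$$\Lambda(\eta)=m\sum_{j<d}\ln Q_j+o(dT).\tag{17}$$

What remains is an extremal problem for weights on a tree. Its solution involves the constants
$$\kappa=4-2\sqrt3\approx0.536,\qquad\mu_0=2-\frac2{\sqrt3}\approx0.845.$$

**Lemma 6** *Let $\kappa\le\xi<1$. If $w(\theta^*)=1$ and $0<w\le n^{-\xi}$ elsewhere, then for every $\eta\ne\theta^*$,*
$$\frac1H\sum_{j<H}\ln Q_j\ge(\xi-\kappa)\ell-\ln4.$$

**Proof:** Put $W=W(\Theta)$, and define $\mu$ by $\max\{W,2\}=2n^{\mu-\xi}$. Then $\xi\le\mu\le1$. Let $t=j/d$ with $j<H$.

Both $A_j$ and $B_j^c$ contain $\theta^*$, so
$$Q_j\ge W^{-2}\ge\tfrac14n^{2(\xi-\mu)}.$$
If $t\le\mu$, we can do better. In that case $W(B_j^c)\ge W/2$. This is clear if $W\le2$, and otherwise it follows from $W(B_j)\le n^{t-\xi}\le W/2$. Therefore
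$$Q_j\ge\frac1W\cdot\frac{W/2}{n^{t-\xi}}=\tfrac12n^{\xi-t}.$$
Together these bounds give $Q_j\ge\frac14n^{\phi(j/d)}$, where
$$\phi(t)=\begin{cases}\xi-t,&t\le\mu,\\2(\xi-\mu),&t>\mu.\end{cases}$$
Since $\mu\ge\xi$, the function $\phi$ is nonincreasing. The average of $\phi(j/d)$ over $j<H$ is thus at least
$$\int_0^1\phi(t)\,dt=\xi(2-\mu)-2\mu+\tfrac32\mu^2=\tfrac32(\mu-\mu_0)^2+(\xi-\kappa)(2-\mu).\tag{18}$$
The last expression is at least $\xi-\kappa$. □

**Theorem 2** *Let Assumptions 1–2 hold and let $\ln N/\ell\to\infty$. Then*
$$g_*^2\sim(14-8\sqrt3)\,\frac{\ell^2}{\ln N}.$$

**Proof:** Take $T=\ell$, which is $o(b^2)$. Since $\kappa^2/2=14-8\sqrt3$, we must show that $bg_*/\ell\to\kappa$.

Fix $\xi\in(\kappa,1)$. If the gap is at least $\xi\ell/b$, then $w\le n^{-\xi}$ away from $\theta^*$. By (16) and Lemma 6, $\Lambda(\eta)>0$ for all $\eta$ once $d$ is large.

Now fix $\xi\in(0,\kappa)$. Choose $\eta$ with $H=d$, and let $i=\lfloor\mu_0d\rfloor$. Put $f(\theta^*)=0$, $f=\xi\ell/b$ on $B_i$, and $f=2\ell/b$ elsewhere. The points of the last kind have total weight at most $1/n$. For all $j<d$,
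$$W(A_j)\asymp1,\qquad W(A_j^c)\asymp n^{\mu_0-\xi}.$$
For $j<i$, we have $W(B_j)=n^{j/d-\xi}$ and $W(B_j^c)\asymp n^{\mu_0-\xi}$, so $Q_j\asymp n^{\xi-j/d}$. For $j\ge i$, we have $W(B_j)\asymp n^{\mu_0-\xi}$ and $W(B_j^c)\asymp1$, so $Q_j\asymp n^{2(\xi-\mu_0)}$. By (17) and the identity (18) with $\mu=\mu_0$,
$$\Lambda(\eta)=m\,d\ell\,\big[(\xi-\kappa)(2-\mu_0)+o(1)\big]<0.$$
This objective has gap $\xi\ell/b$ and is not solved. □

The extremal objective takes only three values. It has an isolated optimum and a plateau of about $n^{0.845}$ second-best solutions.

### 3.3 Any Number of Sample Points

The two sets of estimates overlap enough to give a single law.

**Theorem 3** *Let Assumptions 1–2 hold. There are positive constants $c$, $C$ and $d_0$, depending only on $M$, $n_0$, $P^*$ and $c_0$, such that for all $d\ge d_0$ and all $N\ge1$,*
$$\frac{c\,\ell^2}{\ln(2+N/\ell^2)}\le g_*^2\le\frac{C\,\ell^2}{\ln(2+N/\ell^2)}.$$

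**Proof:** Otherwise there is a sequence of parameter choices with $d\to\infty$ along which $g_*^2\ln(2+N/\ell^2)/\ell^2$ tends to $0$ or to $\infty$. Passing to a subsequence, we may assume that $\ln N/\ell$ has a limit in $[0,\infty]$. Theorem 2 excludes an infinite limit.

Suppose that the limit is zero. By Theorem 1 and Lemma 2,
$$g_*^2\sim g_0^2\asymp\ell^2/\nu,\qquad \nu\asymp\ln(2+N/g_0^2)\asymp\ln(2+N\nu/\ell^2).$$
The last logarithm lies between $\ln(2+N/\ell^2)$ and $\ln(2+N/\ell^2)+\ln\nu$. Hence $\nu\asymp\ln(2+N/\ell^2)$, a contradiction.

It remains to consider $\ln N\asymp\ell$, where the claim is that $g_*^2\asymp\ell$. If $g_*^2/\ell\to\infty$, choose $g<g_*$ satisfying (3). Lemma 2 gives $\nu\asymp d$, so $\Gamma(g)/(d\ell)\to\infty$. By Lemma 3, every objective with gap at least $g$ is solved. This contradicts $g<g_*$.

If $g_*^2/\ell\to0$, then, since $b^2\asymp\ell$, we can choose $g>g_*$ such that $T=bg$ tends to infinity and is $o(\ell)$. Put $f(\theta^*)=0$, $f=2g$ on the rest of $A_{d-1}$, and $f=g$ elsewhere. Take $\eta\notin A_{d-1}$. Then
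$$W(A_j)\le1+M^je^{-2T},\qquad W(A_j^c)\ge\tfrac12ne^{-T},$$
$$W(B_j)=M^je^{-T},\qquad W(B_j^c)\le2ne^{-T}.$$
Thus $Q_j\le4(M^{-j}e^T+e^{-T})$. This is always at most $8e^T$. It is at most $8e^{-T}$ for all but $O(T)=o(d)$ values of $j$. By (17), $\Lambda(\eta)\le-(1-o(1))mdT<0$. This contradicts $g>g_*$. □

Table 1 collects the results. Every objective with gap at least $\Delta$ is solved when $r\Delta^2/s^2$ exceeds $g_*^2$, and some such objective is not solved when it is smaller.

Table 1: The critical value of $r\Delta^2/s^2$, where $\ell=\ln n$.

| Sample points per batch | $g_*^2$ as $n\to\infty$ |
|---|---|
| $N=o(\ell^2)$ | $\sim\dfrac{3(N+1)}{2N\ln M}\,\ell^2$ |
| $\ln\ell\ll\ln N\ll\ell$ | $\sim3\ell^2/\ln N$ |
| $\ln N\asymp\ell$ | $\asymp\ell$ |
| $\ln N\gg\ell$ | $\sim(14-8\sqrt3)\,\ell^2/\ln N$ |

We can now compare the two ways of spending the effort in a batch.

**Corollary 1** *Let Assumption 1 hold, and fix $M$, $n_0$, $P^*$, $s$, $\epsilon$, $\Delta$ and $\delta\in(0,1)$. Call $(N,r)$* sufficient *if every objective with gap at least $\Delta$ is solved. Statements (a) and (b) hold for all large $d$.*

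(a) *For fixed $r$, put $U=(14-8\sqrt3)s^2\ell^2/(r\Delta^2)$. The pair $(N,r)$ is sufficient if $\ln N\ge(1+\delta)U$, and it is not sufficient if $\ln N\le(1-\delta)U$.*

(b) *For fixed $N$, put $U'=3(N+1)s^2d\ell/(2N\Delta^2)$. The pair $(N,r)$ is sufficient if $r\ge(1+\delta)U'$, and it is not sufficient if $r\le(1-\delta)U'$.*

(c) *The least value of $Nr$ over sufficient pairs is $(3+o(1))s^2d\ell/\Delta^2$. For large $d$ it is attained only with $N=1$.*

**Proof:** Assumption 2 holds with $c_0=\epsilon/s$. For (a), use Theorem 2 along sequences with $\ln N/\ell\to\infty$. Along sequences with $\ln N=O(\ell)$, Theorem 3 gives $g_*\to\infty$, so the pair is not sufficient. Part (b) follows from Theorem 1.

For (c), part (b) shows that for fixed $N$ the least sufficient $Nr$ is asymptotic to $\frac32(N+1)s^2d\ell/\Delta^2$. This is smallest at $N=1$. If $N\to\infty$, Theorem 3 shows that sufficient pairs have
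$$\frac{Nr}{\ell^2}\ge \frac{cs^2}{\Delta^2}\cdot\frac N{\ln(2+N)}\to\infty.\qquad\square$$

None of the constants in the corollary involves $n_0$, $P^*$ or $\epsilon$. In Theorem 1 these parameters enter only through $m$ in (2), and increasing $m$ cannot decrease $g_0$. Thus, under Assumption 2, two-stage sampling does not reduce the leading-order critical gap in either range where we have found it exactly.

## 4 SUMMARY

For normal noise of constant variance on a balanced partition, and under Assumption 2, we have determined the effort per batch that the NP method needs for its most visited solution to be optimal on every objective with a given gap. The order of the threshold is known for all batch sizes, and its constant for all subpolynomial and superpolynomial ones. Averaging before taking the minimum makes a number of replications of order $\ln^2n$ sufficient. Averaging a Rinott sample of minima afterward, with a fixed number of replications, still requires $\exp(\Theta(\ln^2n))$ points per batch.

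These are worst-case results about the limit of one algorithm and its reporting rule. They do not bound the number of iterations, and they do not apply to methods that accumulate observations across iterations. We have not found the exact constant when $\ln N$ is of order $\ln n$. Other open cases are unbalanced partitions, first-stage sizes that grow with $n$, and indifference zones smaller than Assumption 2 allows.
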